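\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tv}{d_{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indist}{\overset{d}{\rightarrow}}
\newcommand{\ukm}{U_{n,k_n,m_n}}
\newcommand{\uk}{U_{n,k_n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{Quantifying Uncertainty in Random Forests on Dependent Data via a Central Limit Theorem with Sharp Subsample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work proves a central limit theorem for subsampled ensembles trained on dependent data. Mentch and Hooker treated such ensembles as incomplete U-statistics and obtained normal limits for $n$ i.i.d.\ observations and subsamples of size $k=o(\sqrt n)$. Later theorems allow larger subsamples but retain independence. We allow $\beta$-mixing observations, not necessarily stationary, and arbitrary randomized base learners. For bounded learners with nonvanishing variance, and ensembles with variance at least of order $k/n$, predictions are asymptotically normal when $k=o(n)$ under finite-range dependence, when $k=o(n/\log^2 n)$ under geometric mixing, and when $k=o(n^{(a-1)/(a+1)})$ under mixing at rate $j^{-a}$, $a>1$. Each of these ranges is shown to be best possible. We also find the exact range of ensemble sizes in which the assumption on the ensemble variance can be dropped. The main tool is a finite-sample bound on the error of the H\'ajek projection under dependence, with a constant that does not depend on $k$.
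\end{abstract}

\section{Introduction}

This paper establishes limiting distributions for the predictions of ensemble methods whose training observations are dependent. We study the versions of bagging and random forests \citep{bagging,rf} in which each of $m_n$ base learners is fitted to $k_n$ observations drawn at random from the $n$ available. These methods are often applied unchanged to time series. We ask how large the subsamples may then be before asymptotic normality is lost.

Our starting point is Theorem 1 of \citet{MH}, which treats the prediction at a point $\bm x^*$ as an incomplete U-statistic. Let $\zeta_{k_n,k_n}$ be the variance of one base learner and $\zeta_{1,k_n}$ the covariance of two that share one observation. That theorem assumes i.i.d.\ data, bounded second moments, a Lindeberg condition, $k_n=o(\sqrt n)$ and $\lim\zeta_{1,k_n}\ne0$. As \citet{PCM} point out, $k_n\zeta_{1,k_n}\le\zeta_{k_n,k_n}$, so these assumptions in fact keep $k_n$ bounded.

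Much more is now known for independent data. \citet{WA} reach subsamples of nearly linear size for honest, regular trees, and \citet{DR} and \citet{Minsker} study general kernels of growing order. The result closest to ours is that of \citet{PCM}, who prove normality for incomplete statistics with randomized kernels when $\zeta_{k_n,k_n}/(n\zeta_{1,k_n})\to0$ and certain moment ratios are bounded. This permits $k_n=o(n)$ in favorable cases. \citet{SCK} and \citet{RS} give high-dimensional approximations, and \citet{BJ} describe non-Gaussian limits. All of this work assumes independent observations.

For $\beta$-mixing data, the theory of U-statistics of a given order goes back to \citet{Yoshihara}. \citet{MM} let the kernel vary with $n$, \citet{Giraudo} proves functional limit theorems, and \citet{Tsyawo} covers clustered and near-epoch dependent data. \citet{Goehry} proves consistency of random forests under mixing. We know of no published central limit theorem for general kernels of polynomially growing order in this setting. One difficulty is that once $k_n$ is well above $\sqrt n$, a typical subsample contains many adjacent observations. It need not resemble an independent sample, and an arbitrary learner may be sensitive to the difference.

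We prove such a theorem, with no stationarity, smoothness or honesty assumption. For bounded learners its content is simple. A mixing rate determines a length $\lambda_n$, at which $n\beta(\lambda_n)\approx\lambda_n$, and the prediction is asymptotically normal when its standard deviation is of larger order than $k_n\lambda_n/n$. Normality can fail at the order $k_n\lambda_n/n$ itself.

Several of our tools are standard. Coupling across gaps is in the tradition of \citet{Berbee}, and measuring dependence through integrated quantile functions follows \citet{DMR}. Our treatment of the linear term adapts the martingale proof that \citet{Janson21} gave for finite-range dependence, and we separate the Monte Carlo error by conditioning as in \citet{Janson84}. The new ingredient is the projection inequality of Theorem~\ref{thm:proj}.

The rest of the paper is arranged as follows. Section~\ref{sec:main} states the central limit theorem and the projection inequality. Section~\ref{sec:size} derives the admissible subsample sizes and shows that they are sharp. Section~\ref{sec:inf} gives confidence intervals, and Section~\ref{sec:disc} discusses what remains open. The theorems are proved in the appendices.

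\section{Ensemble Methods as U-statistics of Dependent Data}\label{sec:main}

We first describe the ensembles and their limiting distribution, and then the approximation that produces it.

\subsection{Subbagging and Random Forests}

Let $Z_1,\dots,Z_n$ take values in a standard Borel space. Their joint law may change with $n$. For $A\subseteq[n]=\{1,\dots,n\}$, let $P_A$ be the law of $Z_A=(Z_i)_{i\in A}$. With $\tv(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, the mixing coefficients are
\begin{equation}\label{eq:beta}
\beta_n(j)=\max\big\{\tv(P_{A\cup B},P_A\otimes P_B):\ \min B-\max A\ge j\big\},\qquad 1\le j<n,
\end{equation}
and $\beta_n(j)=0$ for $j\ge n$.

For a set $s$ of $k_n$ indices, let $H_s=h^{(\omega)}_{k_n}(Z_s)$ be the prediction of a base learner fitted to $Z_s$. Here $\omega$ is an independent randomization parameter. It selects the candidate features in a random forest and is absent in subbagging. The kernel may be any measurable function with $\E H_s^2<\infty$ for all $s$. The ensemble prediction is
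\[
\ukm=\frac1{m_n}\sum_{b=1}^{m_n}h_{k_n}^{(\omega_b)}(Z_{S_b}),
\]
where the $S_b$ are uniform $k_n$-subsets of $[n]$, the $\omega_b$ are copies of $\omega$, and all of these are independent of each other and of the data $Z=Z_{[n]}$. Let $H$ denote one summand, and put
\[
\theta_n=\E H,\qquad \zeta_n=\var(H),\qquad \uk=\E(H\mid Z),\qquad p_n=k_n/n .
\]
We assume $\zeta_n>0$. Conditioning on $Z$ gives
\begin{equation}\label{eq:sigma}
\sigma_n^2:=\var(\ukm)=\Big(1-\frac1{m_n}\Big)\var(\uk)+\frac{\zeta_n}{m_n},
\end{equation}
so that $\max\{\var(\uk),\zeta_n/m_n\}\le\sigma_n^2\le\zeta_n$. The first-order effect of observation $i$ is
\[
g_i=g_i(Z_i)=\binom{n-1}{k_n-1}^{-1}\sum_{s\ni i}\E(H_s-\E H_s\mid Z_i).
\]

To measure the effect of dependence we need to know how much variance an event of small probability can carry. For a random variable $X$ let $Q_X(u)=\inf\{t\ge0:P(|X|>t)\le u\}$, and define
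\begin{equation}\label{eq:psi}
\Psi_X(x)=\int_0^xQ_X^2(u)\,du=\sup\big\{\E(X^2\xi):\ 0\le\xi\le1,\ \E\xi\le x\big\}.
\end{equation}
Let $\Psi_n=\max_s\Psi_{H_s-\E H_s}$. For example, $\Psi_n(x)\le4x$ if $|h_{k_n}|\le1$, and $\Psi_n(x)=O(x^{1-2/r})$ if the $H_s$ are bounded in $L^r$ with $r>2$. For an integer $\ell_n\ge1$, which we are free to choose, put
\[
\epsilon_n^2=\frac{k_n^2}{n}\sum_{j\ge\ell_n}\Psi_n\big(\beta_n(j)\big).
\]
For independent data we take $\ell_n=1$, and then $\epsilon_n=0$.

We use two Lindeberg conditions, one for the sampling error and one for the Monte Carlo error.

\begin{condition}\label{c1}
For every $\eta>0$,
\[
\frac{\ell_np_n^2}{\sigma_n^2}\sum_{i=1}^n\E\Big[g_i^2\,\one\Big\{|g_i|>\frac{\eta\sigma_n}{p_n\ell_n}\Big\}\Big]\to0 .
\]
\end{condition}

\begin{condition}\label{c2}
With $G=(H-\theta_n)/(\sqrt{m_n}\,\sigma_n)$, for every $\eta>0$,
\[
\E\Big[G^2\,\one\Big\{G^2>\eta\min\Big(m_n,\frac1{p_n\ell_n}\Big)\Big\}\Big]\to0 .
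\]
\end{condition}

\begin{theorem}\label{thm:main}
Let $m_n\to\infty$. Suppose that for some integers $\ell_n\ge1$, Conditions \ref{c1} and \ref{c2} hold and
\begin{equation}\label{eq:main}
\frac{k_n^2\ell_n^2}{n^2}\,\zeta_n+\epsilon_n^2=o(\sigma_n^2).
\end{equation}
Then
\[
\frac{\ukm-\theta_n}{\sigma_n}\indist\mathcal N(0,1)
\qquad\text{and}\qquad
\sigma_n^2\sim\frac{k_n^2}{n^2}\var\Big(\sum_{i=1}^ng_i\Big)+\frac{\zeta_n}{m_n}.
\]
\end{theorem}

Since $\sigma_n^2\le\zeta_n$, assumption (\ref{eq:main}) implies $p_n\ell_n\to0$. Condition~\ref{c2} therefore holds whenever $(H-\theta_n)^2/\zeta_n$ is uniformly integrable. It also holds whenever $\zeta_n/m_n=o(\sigma_n^2)$. Condition~\ref{c1} can be checked from the tails of a single base learner.

\begin{proposition}\label{prop}
Under (\ref{eq:main}), Condition \ref{c1} holds if, for every $\eta>0$,
\[
\frac{p_n\ell_n}{\sigma_n^2}\,\E\Big[(H-\theta_n)^2\,\one\Big\{|H-\theta_n|>\frac{\eta\sigma_n}{p_n\ell_n}\Big\}\Big]\to0 .
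\]
\end{proposition}

For comparison with earlier results, take i.i.d.\ data, a symmetric kernel and $\ell_n=1$. Then $\zeta_n=\zeta_{k_n,k_n}$, $\var(g_i)=\zeta_{1,k_n}$, and the limiting variance is $k_n^2\zeta_{1,k_n}/n+\zeta_{k_n,k_n}/m_n$. Because $\sigma_n^2$ is at least each of these two terms, the Lindeberg condition of \citet{MH} implies Condition~\ref{c1}, and (\ref{eq:main}) holds as soon as
\begin{equation}\label{eq:iid}
\frac{n\,\zeta_{1,k_n}}{\zeta_{k_n,k_n}}+\frac{n^2}{k_n^2m_n}\to\infty .
\end{equation}
We thus recover part (i) of their Theorem 1, and parts (ii) and (iii) when $m_n\to\infty$ and Condition~\ref{c2} holds. Some such addition is needed. With $k_n=1$, $m_n=\lfloor\sqrt n\rfloor$, uniform $Z_i$ and $h(z)=\sqrt{m_n}\,\one\{z\le1/m_n\}$, the stated hypotheses of part (iii) hold, but the limit is a centered Poisson law.

Divergence of the first term in (\ref{eq:iid}) is the variance ratio condition of \citet{PCM}, who select subsamples by Bernoulli sampling. They remark that it can be dropped if $m_n=o(n/k_n)$. By (\ref{eq:iid}), $m_n=o(n^2/k_n^2)$ is enough. Their fourth and sixth moment assumptions are replaced here by the two Lindeberg conditions.

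\subsection{The H\'ajek Projection}

Theorem~\ref{thm:main} rests on the following inequality, which is valid for every joint law of the data and every square-integrable kernel.

\begin{theorem}\label{thm:proj}
There is an absolute constant $C$ such that, whenever $32k_n\ell_n\le n$,
\begin{align}
\E\Big(\uk-\theta_n-p_n\sum_{i=1}^ng_i\Big)^2&\le C\big(p_n^2\ell_n^2\zeta_n+\epsilon_n^2\big),\label{eq:proj}\\
\var(\uk)+\ell_np_n^2\sum_{i=1}^n\E g_i^2&\le C\big(p_n\ell_n\zeta_n+\epsilon_n^2\big).\label{eq:first}
\end{align}
\end{theorem}

The usual method for mixing sequences discards short blocks of data so that the remaining blocks are nearly independent. A large subsample, however, meets the discarded blocks many times. Instead we draw the subsample in two stages, first a random set $T$ of about $n/(32\ell_n)$ indices and then $k_n$ indices from $T$. This does not change its distribution. The set $T$ is sparse enough to break into small, well-separated clusters, to which a Hoeffding decomposition can be applied after decoupling. The cost of decoupling all of $T$ would be too large, and the proof shows that only the gaps near the subsample need to be counted.

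Theorem~\ref{thm:main} and Proposition~\ref{prop} are proved in Appendix A, and Theorem~\ref{thm:proj} in Appendix B.

\section{Choosing the Subsample Size}\label{sec:size}

We now turn to bounded kernels, which include all trees that average bounded responses. Call a nonincreasing function $b:\{1,2,\dots\}\to[0,\infty)$ a \emph{mixing rate} if, for some $a>1$ and $K<\infty$,
\begin{equation}\label{eq:rate}
b(j)\le K(i/j)^a\,b(i)\qquad\text{for all } i\le j .
\end{equation}
This covers $b\equiv0$, finitely supported $b$, geometric decay and $b(j)=j^{-a}$. Define
\[
\lambda_n=\min\{\ell\ge1:\ n\,b(\ell)\le\ell\}.
\]

\begin{theorem}\label{thm:sharp}
Let $b$ be a mixing rate, let $2\le k_n\le n$ and let $m_n\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $\beta_n\le K'b$ for a constant $K'$, and that the kernels are uniformly bounded with $\liminf\zeta_n>0$. If $p_n\lambda_n=o(\sigma_n)$, then $(\ukm-\theta_n)/\sigma_n\indist\mathcal N(0,1)$.
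\item[(ii)] Suppose that $m_np_n^2\lambda_n^2$ is bounded away from zero along some sequence of sample sizes. Then there are constants $K',c>0$, a strictly stationary process with $\beta_n\le K'b$, and uniformly bounded, symmetric, nonrandom kernels with $\liminf\zeta_n>0$, such that along this sequence $\sigma_n\ge c\min(1,p_n\lambda_n)$ eventually, and no centering and scaling of $\ukm$ converges to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. Two exact thresholds follow for the processes and kernels in part (i).

First, $\sigma_n^2\ge\zeta_n/m_n$ always. Hence \emph{every} such ensemble is asymptotically normal if and only if $k_n\lambda_n\sqrt{m_n}=o(n)$. In this range nothing is required of the splitting rule or of the projection $g_i$.

Second, consider ensembles with $\liminf n\sigma_n^2/k_n>0$. Part (i) gives normality for every $m_n\to\infty$ when $k_n=o(n/\lambda_n^2)$. If instead $\liminf k_n\lambda_n^2/n>0$ and $m_n\ge n/k_n$, then $\min(1,p_n\lambda_n)$ is at least a multiple of $\sqrt{p_n}$, and part (ii) supplies a non-normal ensemble of this kind. Table~\ref{tab} lists the resulting ranges. The range $k_n=o(\sqrt n)$ of \citet{MH} turns out to be the exact one for the mixing rate $j^{-3}$.

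\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Mixing rate & Order of $\lambda_n$ & Variance at least $ck_n/n$ & Any ensemble variance\\ \hline
Finite range & $1$ & $k_n=o(n)$ & $k_n\sqrt{m_n}=o(n)$\\
$e^{-cj}$ & $\log n$ & $k_n=o(n/\log^2n)$ & $k_n\sqrt{m_n}=o(n/\log n)$\\
$j^{-a}$, $a>1$ & $n^{1/(a+1)}$ & $k_n=o(n^{(a-1)/(a+1)})$ & $k_n\sqrt{m_n}=o(n^{a/(a+1)})$\\ \hline
\end{tabular}
\caption{\label{tab}Sharp ranges for asymptotic normality, for uniformly bounded kernels with $\liminf\zeta_n>0$ and $m_n\to\infty$.}
\end{table}

As an example of the variance order $k_n/n$, let $Z_i=(\bm X_i,Y_i)$ and suppose that, given all the features, the responses are uncorrelated with variances at least $v>0$. Let the base learner average the responses of the $r$ nearest neighbors of $\bm x^*$, with $r$ fixed. Then $\zeta_n\ge v/r$, and $\uk=\sum_iW_iY_i$ with weights determined by the features. A subsample contains one of the $\lceil n/k_n\rceil$ points nearest to $\bm x^*$ with probability at least $1/2$, so these points have total weight at least $1/(2r)$. By the Cauchy--Schwarz inequality, $\sigma_n^2\ge v\,\E\sum_iW_i^2\ge vk_n/(8r^2n)$, whatever the dependence among the features.

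\section{Inference Procedures}\label{sec:inf}

Under dependence the variance in Theorem~\ref{thm:main} contains the covariances between the $g_i$, which an estimate of $\zeta_{1,k_n}$ omits. For stationary data, the classical method of batch means \citep[see][]{IM} avoids estimating them.

Take a strictly stationary process with mixing coefficients $\beta(j)\to0$, and a fixed number $\kappa\ge2$ of stretches of length $n$, separated by gaps of length $r_n\to\infty$. Build an ensemble on each stretch, with independent subsampling and randomization. Let $\bar U$ and $\hat s^2$ be the sample mean and variance of the $\kappa$ predictions. The predictions have a common law, and their joint law is within $(\kappa-1)\beta(r_n)$ of the product in total variation. If Theorem~\ref{thm:main} applies to one stretch, the standardized predictions therefore converge jointly to independent standard normals, and
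\[
\frac{\sqrt\kappa\,(\bar U-\theta_n)}{\hat s}\indist t_{\kappa-1}.
\]
Thus $\bar U\pm t_{\kappa-1,1-\alpha/2}\,\hat s/\sqrt\kappa$ is a confidence interval of asymptotic level $1-\alpha$ for the expected prediction $\theta_n=\E\bar U$.

\section{Discussion}\label{sec:disc}

Subsampled ensembles remain asymptotically normal on mixing data. For bounded learners with ensemble variance at least of order $k_n/n$, dependence reduces the admissible subsample size by exactly the factor $\lambda_n^2$.

Our results have some limits. The thresholds are sharp over classes of learners and processes, and a particular forest may be normal beyond them. We make no claim of sharpness for unbounded kernels. As in \citet{MH}, the limit is centered at the expected prediction, so inference on the regression function requires a separate bound on the bias. Finally, we have not constructed a consistent estimator of $\sigma_n^2$ from a single ensemble.

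\appendix
\section*{Appendix A.}

Here we deduce Theorem~\ref{thm:main} and Proposition~\ref{prop} from Theorem~\ref{thm:proj}. The proof of Theorem~\ref{thm:proj} uses nothing from this appendix beyond Lemma~\ref{lem:change} and the facts preceding it. We drop the subscript $n$, write $U=\uk$, and let $\|\cdot\|$ be the $L^2$ norm and $\mu(f)=\int f\,d\mu$. In Appendices A and B, $C$ is an absolute constant that may change from line to line.

We use three facts about (\ref{eq:psi}).
\begin{itemize}
\item Each $\Psi_X$ is concave and nondecreasing with $\Psi_X(0)=0$. Hence $\Psi$ is nondecreasing and subadditive.
\item The map $X\mapsto\Psi_X(x)^{1/2}$ is a seminorm that is monotone in $|X|$. It is not increased by conditional expectation, since $\E[\E(X\mid\mathcal F)^2\xi]\le\E[X^2\E(\xi\mid\mathcal F)]$. In particular $\Psi_{X-\E X}\le4\Psi_X$ and $\Psi_{g_i}\le\Psi$.
\item If $\varphi$ is $L$-Lipschitz, then $|\varphi(H_s)-\varphi(\E H_s)|\le L|H_s-\E H_s|$. Replacing the kernel $h$ by $\varphi(h)$ therefore multiplies $\epsilon^2$ by at most $4L^2$.
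\end{itemize}
Put $\psi_{ij}=\Psi(\beta(|i-j|))$ if $|i-j|\ge\ell$, and $\psi_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:sumpsi}
p^2\sum_{i,j\in[n]}\psi_{ij}\le2\epsilon^2 .
\end{equation}

\begin{lemma}\label{lem:change}
(a) If $\tv(\mu,\nu)\le x$, then, with superscripts indicating the law used,
\[
|\mu(uv)-\nu(uv)|\le\sqrt{\Psi^\mu_u(x)\Psi^\mu_v(x)}+\sqrt{\Psi^\nu_u(x)\Psi^\nu_v(x)} .
\]
(b) If the law of $(X,Y)$ is within $x$ of the product of its marginals, then $|\cov(X,Y)|\le2\sqrt{\Psi_X(x)\Psi_Y(x)}$.

\noindent (c) If $u_i=u_i(Z_i)$ are centered with $\Psi_{u_i}\le c\Psi$, then for $A\subseteq[n]$,
\[
\Big\|\sum_{i\in A}u_i\Big\|^2\le\sum_{i\in A}\|u_i\|^2\,\#\{j\in A:|i-j|<\ell\}+2c\sum_{i,j\in A}\psi_{ij}.
\]
\end{lemma}

\noindent{\bf Proof.} The Jordan decomposition gives $\mu-\nu=\xi\mu-\xi'\nu$ with $0\le\xi,\xi'\le1$ and $\mu(\xi)=\nu(\xi')\le x$. The Cauchy--Schwarz inequality gives (a), and (b) is a special case. For (c), bound $\cov(u_i,u_j)$ by $(\|u_i\|^2+\|u_j\|^2)/2$ if $|i-j|<\ell$, and by (b) otherwise. $\square$

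\medskip
The next lemma follows the plan of \citet[Theorem 1.4]{Janson21}, with a martingale approximation in the manner of \citet{Gordin}. We use the martingale central limit theorem in this form \citep[Theorem 3.2 and the remarks following it]{HH}: if the entries of a martingale difference array are bounded by constants tending to zero, and their sums of squares converge in probability to a constant $v$, then their sums converge in law to $\mathcal N(0,v)$.

\begin{lemma}\label{lem:linear}
Suppose that $2\ell\le n$, $\epsilon=o(\sigma)$ and Condition \ref{c1} holds. Let $X_i=pg_i/\sigma$. If $\var(\sum_iX_i)\to v<\infty$, then $\sum_iX_i\indist\mathcal N(0,v)$.
\end{lemma}

\noindent{\bf Proof.} Choose $\eta=\eta_n\to0$ so slowly that Condition~\ref{c1} still holds. Let $X_i'$ be the centered version of $X_i\one\{|X_i|\le\eta/\ell\}$. Both $\Psi_{X_i'}$ and $\Psi_{X_i-X_i'}$ are at most $4p^2\Psi/\sigma^2$. Lemma~\ref{lem:change}(c) and (\ref{eq:sumpsi}) give $\|\sum_i(X_i-X_i')\|\to0$.

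Divide $[n]$ into $K\le n/\ell$ consecutive blocks of length $2\ell$, the last possibly shorter. Let $Y_a$ be the sum of the $X_i'$ over block $a$, and $Y_{K+1}=0$. Then $|Y_a|\le4\eta$ and $\Psi_{Y_a}\le16\ell^2p^2\Psi/\sigma^2$. For $r\ge2$, blocks $a$ and $a+r$ are more than $2(r-1)\ell$ apart. Put
\[
\tau_r=16\ell^2p^2\sigma^{-2}\,\Psi\big(\beta(2(r-1)\ell)\big).
\]
By monotonicity, $K\sum_{r\ge2}\tau_r\le16\epsilon^2/\sigma^2\to0$.

Let $\mathcal F_a$ be generated by the data in the first $a$ blocks, and trivial for $a\le0$. Write $\E_a=\E(\cdot\mid\mathcal F_a)$. By Lemma~\ref{lem:change}(b),
\[
\Big\|\sum_a\E_{a-2}Y_a\Big\|^2\le2\sum_{a\le b}|\cov(\E_{a-2}Y_a,Y_b)|\le4K\sum_{r\ge2}\tau_r\to0 .
\]
Define
\[
u_a=Y_a-\E_{a-1}Y_a,\qquad w_a=\E_aY_{a+1}-\E_{a-1}Y_{a+1},\qquad M_a=u_a+w_a .
\]
Then $w_0=w_K=0$, the $M_a$ are martingale differences bounded by $16\eta$, and $\sum_aM_a=\sum_a(Y_a-\E_{a-2}Y_a)$. Hence $\|\sum_aM_a-\sum_iX_i\|\to0$ and $\sum_a\E M_a^2\to v$. Put $D_a=M_a^2-\E M_a^2$ and $A_a=\sum_{1\le b\le a}D_b$. It remains to show that $A_K\to0$ in probability.

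Let $B_a=u_a^2+w_{a-1}^2+2u_aw_a=M_a^2-w_a^2+w_{a-1}^2$. Direct calculation gives
\[
\E_{a-2}B_a=\E_{a-2}\big[Y_a(Y_a+2Y_{a+1})-(\E_{a-2}Y_a)Y_a-2(\E_{a-1}Y_a)Y_{a+1}\big].
\]
It follows that for $\mathcal F_{a-2}$-measurable $\xi$ with $|\xi|\le1$,
\begin{equation}\label{eq:covB}
|\cov(\xi,B_a)|\le C\tau_2 .
\end{equation}
For the first term in the bracket, apply Lemma~\ref{lem:change}(a) to the functions $\xi Y_a$ and $Y_a+2Y_{a+1}$, comparing the law of $(\xi,(Y_a,Y_{a+1}))$ with the product of its two marginals. For the other terms, apply Lemma~\ref{lem:change}(b) to the pairs $((\xi-\E\xi)\E_{a-2}Y_a,\,Y_a)$ and $((\xi-\E\xi)\E_{a-1}Y_a,\,Y_{a+1})$.

Let $\phi(x)=\sqrt{1+x^2}-1$, so that $|\phi'|\le1$ and $|\phi''|\le1$. Since $|D_a|\le C\eta^2$, the mean value theorem gives
\[
\phi(A_K)\le\sum_a\phi'(A_{a-2})D_a+C\eta^2\sum_a|D_a| .
\]
Now $D_a=B_a-\E B_a+e_a-e_{a-1}$, where $e_a=w_a^2-\E w_a^2$ satisfies $|e_a|\le C\eta^2$ and $e_0=e_K=0$. Summation by parts bounds $|\sum_a\phi'(A_{a-2})(e_a-e_{a-1})|$ by $C\eta^2\sum_a|D_a|$. By (\ref{eq:covB}),
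\[
\E\phi(A_K)\le CK\tau_2+C\eta^2\sum_a\E M_a^2\to0 .\qquad\square
\]

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.} Since $p\ell\to0$, Theorem~\ref{thm:proj} applies for large $n$. By (\ref{eq:main}) and (\ref{eq:proj}), $\|U-\theta-p\sum_ig_i\|=o(\sigma)$. Together with (\ref{eq:sigma}), this proves the formula for $\sigma^2$.

We have $\E G^2=\zeta/(m\sigma^2)\le1$. By passing to subsequences we may assume that $\E G^2\to a\in[0,1]$. Then $W=(U-\theta)/\sigma$ has variance tending to $1-a$, and Lemma~\ref{lem:linear} gives $W\indist\mathcal N(0,1-a)$.

Choose $\eta_n\to0$ so slowly that Condition~\ref{c2} still holds, and put $M^2=\eta_n\min(m,1/(p\ell))$. The kernel $\min(G^2,M^2)$ has variance at most $M^2$. It is a Lipschitz function of $H$ with constant $2M/(\sqrt m\sigma)$. Applying (\ref{eq:first}) to it yields
\[
\var\big(\E[\min(G^2,M^2)\mid Z]\big)\le C\Big(p\ell M^2+\frac{M^2\epsilon^2}{m\sigma^2}\Big)\to0 .
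\]
Since $\E[G^2\one\{|G|>M\}]\to0$, we conclude that $\E(G^2\mid Z)\to a$ in $L^1$.

Fix $t\in\mathbb R$. As $\E(G\mid Z)=W/\sqrt m$, a Taylor expansion gives
\[
\E\big(e^{itG/\sqrt m}\mid Z\big)=1+\frac1m\Big(itW-\frac{t^2}2\E(G^2\mid Z)+R\Big),
\]
where $\E|R|\le t^2\E[G^2\one\{|G|>M\}]+|t|^3M/\sqrt m\to0$. Given $Z$, the variable $(\ukm-\theta)/\sigma$ is a sum of $m$ independent copies of $G/\sqrt m$. Since $W$ is bounded in probability and $m\to\infty$, its conditional characteristic function equals $\exp(itW-at^2/2)+o_P(1)$. By bounded convergence, the unconditional one tends to $e^{-(1-a)t^2/2}e^{-at^2/2}=e^{-t^2/2}$. $\blacksquare$

\medskip
\noindent{\bf Proof of Proposition \ref{prop}.} Let $t=\eta\sigma/(4p\ell)$. Write $H-\theta=H'+H''$, where $H'$ is $H-\theta$ clipped to $[-t,t]$, and let $g_i=g_i'+g_i''$ be the corresponding decomposition. Since $|g_i'|\le2t$, we have $|g_i|\le2|g_i''|$ whenever $|g_i|>4t$. The kernel $H''$ is a 1-Lipschitz function of $H$, so (\ref{eq:first}) gives
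\[
\ell p^2\sum_i\E\big[g_i^2\one\{|g_i|>4t\}\big]\le C\Big(p\ell\,\E\big[(H-\theta)^2\one\{|H-\theta|>t\}\big]+\epsilon^2\Big)=o(\sigma^2).\qquad\blacksquare
\]

\section*{Appendix B.}

This appendix proves Theorem~\ref{thm:proj}. We begin with two lemmas, one on decoupling and one on the geometry of random index sets.

Given $A\subseteq[n]$, cut it between every two consecutive elements $i<j$ with $j-i\ge\ell$. The pieces are the \emph{clusters} of $A$. Let $\delta(A)$ be the sum of $\beta(j-i)$ over these cuts, and let $\tilde P_A$ be the product of the laws of the clusters. A \emph{decoupling} of $P_A$ is a product law obtained by making any subset of the cuts, so that $P_A$ and $\tilde P_A$ are both decouplings. Applying (\ref{eq:beta}) one cut at a time, and using subadditivity of $\Psi$, we obtain for every decoupling $\nu$
\begin{equation}\label{eq:dec}
\tv(P_A,\nu)\le\delta(A),\qquad
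\Psi(\delta(A))\le\sum_{i<j\text{ consecutive in }A}\psi_{ij}.
\end{equation}
If $A\subseteq T$, then the marginal of $\tilde P_T$ on $A$ is a decoupling of $P_A$.

Let $f_s(Z_s)=\E(H_s\mid Z_s)-\E H_s$. Then $\Psi_{f_s}\le\Psi$, and $U-\theta$ is the average of the $f_s$. We have assumed nothing about the kernel under decoupled laws, so we truncate it.

\begin{lemma}\label{lem:trunc}
For each $s$ there is a function $f_s^*$ of $z_s$ such that $\|f_s-f_s^*\|^2\le\Psi(\delta(s))$ under $P_s$ and, for every decoupling $\nu$ of $P_s$,
\[
\Psi^\nu_{f_s^*}\le2\Psi,\qquad \nu(f_s^{*2})\le2\|f_s\|^2,\qquad \nu(f_s^*)^2\le C\Psi(\delta(s)).
\]
\end{lemma}

\noindent{\bf Proof.} Write $\delta=\delta(s)$. If $\delta=0$, then $\nu=P_s$ and we take $f_s^*=f_s$. Otherwise let $t=Q_{f_s}(\delta)$ and $f_s^*=f_s\one\{|f_s|\le t\}$. The first claim holds because $P_s(|f_s|>t)\le\delta$. Write $\nu=wP_s+\nu'$, where $0\le w\le1$ and $\nu'$ is a positive measure of mass at most $\delta$. If $0\le\xi\le1$ and $\nu(\xi)\le x$, then $P_s(w\xi)\le x$, and so
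\[
\nu(f_s^{*2}\xi)\le\Psi_{f_s}(x)+t^2\min(x,\delta)\le2\Psi_{f_s}(x).
\]
This proves the first displayed bound, and $x=1$ gives the second. The third follows from Lemma~\ref{lem:change}(a) with $v=1$, together with $|P_s(f_s^*)|\le\|f_s-f_s^*\|$. $\square$

\medskip
Now put
\[
N=\Big\lfloor\frac n{32\ell}\Big\rfloor\ge k,\qquad q=\frac Nn\le\frac1{32\ell},\qquad \rho=\frac kN\le64p\ell ,
\]
so that $\rho q=p$. Let $T$ be a uniform $N$-subset of $[n]$ and $S$ a uniform $k$-subset of $T$. Then $S$ is a uniform $k$-subset of $[n]$. We write $\sP$ and $\sE$ for probability and expectation over the index sets only, and $\sE_T$ for the average over $S$ given $T$. We use repeatedly that a uniform subset with sampling fraction $x$ contains $r$ given points with probability at most $x^r$. In particular, by (\ref{eq:sumpsi}), (\ref{eq:dec}) and the definition of $\zeta$,
\begin{equation}\label{eq:basic}
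\sE\Psi(\delta(S))\le\epsilon^2,\qquad \sE\|f_S\|^2\le\zeta .
\end{equation}
For $i\in T$, let $\Gamma(i)$ be the cluster of $T$ containing $i$. Define
\[
R_i=\frac{|\Gamma(i)|}{|\Gamma(i)\cap S|}\quad(i\in S),\qquad I=\big\{i\in S:\ \Gamma(i)\cap S=\{i\}\big\}.
\]

\begin{lemma}\label{lem:cluster}
For every $s$ and every $i\in s$, $\sE(R_i^2\mid S=s)\le C$. Moreover, $\sP(i\in S\setminus I)\le Cp^2\ell$ for every $i\in[n]$.
\end{lemma}

\noindent{\bf Proof.} Suppose that $R_i>t$ for an integer $t\ge2$, and let $r=|\Gamma(i)\setminus s|$. Then $r\ge t$ and $|\Gamma(i)|\le2r$. Hence the window $(i-2r\ell,i+2r\ell)$ contains at least $r$ points of $T\setminus s$. Given $S=s$, the set $T\setminus s$ is a uniform subset of $[n]\setminus s$ with sampling fraction at most $q$. Therefore
\[
\sP(R_i>t\mid S=s)\le\sum_{r\ge t}\binom{4r\ell}{r}q^r\le\sum_{r\ge t}(e/8)^r ,
\]
which proves the first claim. The same argument with $\{i\}$ in place of $s$ gives $\sE(|\Gamma(i)|\mid i\in T)\le C$. If $i\in S\setminus I$, then $S$ contains $i$ and another point of $\Gamma(i)$. This has probability at most $Cq\rho^2\le Cp^2\ell$. $\square$

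\medskip
We also need the Hoeffding decomposition \citep{Hoeffding,ES}. A square-integrable function of finitely many independent variables is a sum of orthogonal components indexed by sets of those variables. Each component depends only on the variables in its set and integrates to zero in each of them. Applied under $\tilde P_s$, with the clusters as variables, it gives
\begin{equation}\label{eq:hoeff}
f_s^*=\sum_{\cA}f_{s,\cA},\qquad \sum_{\cA}\|f_{s,\cA}\|^2\le2\|f_s\|^2 ,
\end{equation}
where $\cA$ ranges over sets of clusters of $s$ and the norms of the components are taken under $\tilde P_s$. When $\{i\}$ is a cluster of $s$, let $f_{s,i}$ be the component indexed by that cluster alone. It is a centered conditional expectation of $f_s^*$ given $Z_i$, so $\Psi_{f_{s,i}}\le8\Psi$. Note that $Z_i$ has the same law under every decoupling.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:proj}.} Put $\Delta^2=p^2\ell^2\zeta+\epsilon^2$. For each $T$, write $\mu=P_T$ and $\nu=\tilde P_T$, and define the following functions of $z_T$:
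\[
V=\sE_Tf_S^*,\qquad \gamma_{T,i}=\sE_T\big[\one\{i\in I\}f_{S,i}\big],\qquad \Lambda_A=\sum_{i\in A}\gamma_{T,i}\quad(A\subseteq T).
\]
Each $\gamma_{T,i}$ is a centered function of $z_i$. Since $\sP(i\in I\mid T)\le\rho$,
\begin{equation}\label{eq:gamma}
\Psi_{\gamma_{T,i}}\le8\rho^2\Psi,\qquad \|\gamma_{T,i}\|^2\le\rho\,\sE_T\big[\one\{i\in I\}\|f_{S,i}\|^2\big].
\end{equation}

\medskip
\noindent\emph{Step 1: the decoupled law.} We show that
\begin{equation}\label{eq:step1}
\sE\,\nu\big((V-\Lambda_T)^2\big)\le C\Delta^2 .
\end{equation}
Fix $T$. Independently for each cluster $\Gamma$ of $T$, construct a random element $\Xi_\Gamma$ as follows. It consists of a vector $Y_\Gamma\sim P_\Gamma$ and, for every nonempty $B\subseteq\Gamma$, a vector $Y^B\sim\tilde P_B$ that differs from the subvector $Y_B$ with probability at most $\delta(B)$. Such vectors exist by (\ref{eq:dec}): take a maximal coupling of $P_B$ and $\tilde P_B$, and draw $Y^B$ from its conditional law given $Y_B$. In particular $Y^{\{i\}}=Y_i$ almost surely.

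Then $Y_T\sim\nu$. For $s\subseteq T$, the vector $Y^s=(Y^{s\cap\Gamma})_\Gamma$ has law $\tilde P_s$ and differs from $Y_s$ with probability at most $\delta(s)$. By Lemma~\ref{lem:trunc},
\[
\|f_s^*(Y_s)-f_s^*(Y^s)\|^2\le8\Psi(\delta(s)),\qquad f_{s,\emptyset}^2\le C\Psi(\delta(s)).
\]

Each cluster of $s$ lies in one cluster of $T$. For a nonempty set $\cG$ of clusters of $T$, let $F_{s,\cG}$ be the sum of $f_{s,\cA}(Y^s)$ over those $\cA$ for which the clusters of $T$ containing a member of $\cA$ are exactly those in $\cG$. We make one exception and set $F_{s,\{\Gamma\}}=0$ when $|\Gamma\cap s|=1$. The terms removed in this way are the $f_{S,i}(Y_i)$ with $i\in I$, and their sum averages to $\Lambda_T(Y_T)$. Hence
\begin{equation}\label{eq:approx}
\Big\|(V-\Lambda_T)(Y_T)-\sum_{\cG}\sE_TF_{S,\cG}\Big\|^2\le C\,\sE_T\Psi(\delta(S)).
\end{equation}
The variable $F_{s,\cG}$ is a function of $(\Xi_\Gamma)_{\Gamma\in\cG}$ and integrates to zero in each of these arguments. The terms $\sE_TF_{S,\cG}$ are therefore orthogonal.

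Let $\Gamma$ and $\Gamma'$ be the first and last clusters in $\cG$, possibly equal. Let $n_\cG(s)$ count the pairs $(i,j)\in(\Gamma\cap s)\times(\Gamma'\cap s)$ with $i\ne j$. Then $F_{s,\cG}=0$ unless $n_\cG(s)\ge1$, and in that case $n_\cG(s)\ge\frac12|\Gamma\cap s||\Gamma'\cap s|$. Also $\sE_Tn_\cG(S)\le\rho^2|\Gamma||\Gamma'|$. By the Cauchy--Schwarz inequality, with the terms where $n_\cG(S)=0$ omitted,
\[
\|\sE_TF_{S,\cG}\|^2\le\sE_Tn_\cG(S)\cdot\sE_T\frac{\|F_{S,\cG}\|^2}{n_\cG(S)}
\le2\rho^2\,\sE_T\Big[\frac{|\Gamma||\Gamma'|}{|\Gamma\cap S||\Gamma'\cap S|}\|F_{S,\cG}\|^2\Big].
\]
Let $i(\cA)$ and $j(\cA)$ be the smallest and largest indices covered by $\cA$. Summing over $\cG$, using orthogonality in (\ref{eq:hoeff}), and averaging over $T$, we get
\[
\sE\Big\|\sum_\cG\sE_TF_{S,\cG}\Big\|^2\le2\rho^2\,\sE\sum_{\cA\ne\emptyset}R_{i(\cA)}R_{j(\cA)}\|f_{S,\cA}\|^2 .
\]
The components $f_{S,\cA}$ depend on $S$ but not on $T$. We may therefore condition on $S$ and apply Lemma~\ref{lem:cluster}, which bounds the right side by $C\rho^2\zeta$. With (\ref{eq:approx}) and (\ref{eq:basic}), this proves (\ref{eq:step1}).

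\medskip
\noindent\emph{Step 2: the true law.} We show that replacing $\nu$ by $\mu$ changes the integrals of $V^2$, $\Lambda_T^2$ and $V\Lambda_T$ by at most $C\Delta^2$ on average over $T$.

For $V^2$, let $S'$ be a conditionally independent copy of $S$ given $T$. The product $f_S^*f_{S'}^*$ depends only on the coordinates in $S\cup S'$. Lemmas~\ref{lem:change}(a) and \ref{lem:trunc} give
\[
|(\mu-\nu)(f_S^*f_{S'}^*)|\le4\Psi(\delta(S\cup S')).
\]
For $i\ne j$ we have $\sP(i,j\in S\cup S')\le4q^2\rho^2=4p^2$. By (\ref{eq:dec}) and (\ref{eq:sumpsi}), $\sE|(\mu-\nu)(V^2)|\le C\epsilon^2$.

For $\Lambda_T^2$, two coordinates in the same cluster of $T$ have the same joint law under $\mu$ and $\nu$. Two in different clusters are at least $\ell$ apart and are independent under $\nu$. By Lemma~\ref{lem:change}(b) and (\ref{eq:gamma}), for every $A\subseteq T$,
\begin{equation}\label{eq:eT}
|(\mu-\nu)(\Lambda_A^2)|\le e_T:=16\rho^2\sum_{i,j\in T}\psi_{ij},\qquad \sE e_T\le C\epsilon^2 .
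\end{equation}

For the cross term, we have $(\mu-\nu)(V\Lambda_T)=\sE_T(\mu-\nu)(f_S^*\Lambda_T)$. Split $T$ into $J$ and $T\setminus J$, where
\[
J=\{i\in T:\ |i-j|<\ell\text{ for some }j\in S\}\supseteq S .
\]

First let $i\in T\setminus J$. Let $S^-$ and $S^+$ be the parts of $S$ to the left and right of $i$. Let $x$ be the sum of $\beta(|i-j|)$ over the at most two neighbors $j$ of $i$ in $S$. By (\ref{eq:beta}), both $P_{S\cup\{i\}}$ and $P_S\otimes P_{\{i\}}$ are within $x$ of $P_{S^-}\otimes P_{\{i\}}\otimes P_{S^+}$. So under $\mu$, the law of $(Z_S,Z_i)$ is within $2x$ of the product of its marginals. The same holds under $\nu$. Indeed $\nu$ satisfies the mixing bounds (\ref{eq:beta}), because at most one cluster of $T$ meets both $A$ and $B$ when $\max A<\min B$. Lemma~\ref{lem:change}(b) now gives
\[
|\mu(f_S^*\gamma_{T,i})|+|\nu(f_S^*\gamma_{T,i})|\le C\rho\,\Psi(2x)\le C\rho\sum_{j\in S}\psi_{ij}.
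\]
Since $\sP(i\in T,\,j\in S)\le q^2\rho$ for $i\ne j$, we obtain $\sE|(\mu-\nu)(f_S^*\Lambda_{T\setminus J})|\le C\epsilon^2$.

Next, $f_S^*\Lambda_J$ depends only on the coordinates in $J$. By Lemmas~\ref{lem:change}(a) and \ref{lem:trunc} and by (\ref{eq:eT}),
\begin{align*}
|(\mu-\nu)(f_S^*\Lambda_J)|&\le\sqrt{2\Psi(\delta(J))}\Big(\sqrt{\mu(\Lambda_J^2)}+\sqrt{\nu(\Lambda_J^2)}\Big)\\
&\le C\big(\Psi(\delta(J))+\nu(\Lambda_J^2)+e_T\big).
\end{align*}
Suppose that $i<j$ are consecutive in $J$ with $j-i\ge\ell$. Then $i,j\in T$, and $S$ meets both $(i-\ell,i]$ and $[j,j+\ell)$. A union bound shows that this has probability at most $\rho^2(q+(\ell-1)q^2)^2\le4p^2$. Hence $\sE\Psi(\delta(J))\le C\epsilon^2$ by (\ref{eq:dec}).

Every point of $J$ lies in a cluster of $T$ that meets $S$. The clusters are independent under $\nu$, so
\[
\nu(\Lambda_J^2)\le\sum_{\Gamma:\,\Gamma\cap S\ne\emptyset}|\Gamma|\sum_{i\in\Gamma}\|\gamma_{T,i}\|^2 .
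\]
Given $T$, the cluster $\Gamma$ meets $S$ with probability at most $\rho|\Gamma|$. Using (\ref{eq:gamma}) and the identity $|\Gamma(i)|=R_i$ for $i\in I$, we get
\[
\sE\,\nu(\Lambda_J^2)\le\rho\,\sE\sum_{i\in T}|\Gamma(i)|^2\|\gamma_{T,i}\|^2\le\rho^2\,\sE\sum_{i\in I}R_i^2\|f_{S,i}\|^2\le C\rho^2\zeta .
\]
In the last step we enlarged $I$ to the set of all $i$ for which $\{i\}$ is a cluster of $S$, conditioned on $S$, and applied Lemma~\ref{lem:cluster} and (\ref{eq:hoeff}).

These bounds and (\ref{eq:step1}) give $\sE\,\mu((V-\Lambda_T)^2)\le C\Delta^2$. Put $\gamma_i=\sE[\one\{i\in I\}f_{S,i}]$. Since $U-\theta=\sE f_S$ and $\sE\|f_S-f_S^*\|^2\le\epsilon^2$, Jensen's inequality yields
\begin{equation}\label{eq:step2}
\Big\|U-\theta-\sum_i\gamma_i\Big\|^2\le C\Delta^2 .
\end{equation}
As in (\ref{eq:gamma}), we also have $\Psi_{\gamma_i}\le8p^2\Psi$ and $\sum_i\|\gamma_i\|^2\le2p\zeta$.

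\medskip
\noindent\emph{Step 3: identifying the linear term.} Let $d_i=pg_i-\gamma_i$, $d_A=\sum_{i\in A}d_i$ and $D^2=\sum_i\|d_i\|^2$. The $d_i$ are centered and $\Psi_{d_i}\le Cp^2\Psi$. By the definitions of $g_i$ and $\gamma_i$,
\begin{align*}
D^2&=\sE\big[P_S(f_Sd_S)-\tilde P_S(f_S^*d_I)\big]\\
&=\sE\big[P_S(f_Sd_{S\setminus I})+P_S((f_S-f_S^*)d_I)+(P_S-\tilde P_S)(f_S^*d_I)\big].
\end{align*}
Lemmas~\ref{lem:change}(c) and \ref{lem:cluster} give
\[
\sE\|d_{S\setminus I}\|^2\le\sum_i\|d_i\|^2\big(\sP(i\in S\setminus I)+2\ell p^2\big)+Cp^4\sum_{i,j}\psi_{ij}\le Cp^2(\ell D^2+\epsilon^2).
\]
The points of $I$ are at least $\ell$ apart, and their coordinates are independent under $\tilde P_S$. Hence
\[
\sE\|d_I\|^2+\sE\tilde P_S(d_I^2)\le C(pD^2+p^2\epsilon^2).
\]
Apply the Cauchy--Schwarz inequality to the first two terms in the expression for $D^2$, and Lemma~\ref{lem:change}(a) to the third. With Lemma~\ref{lem:trunc} and (\ref{eq:basic}), this gives
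\[
D^2\le Cp\sqrt\zeta\,\sqrt{\ell D^2+\epsilon^2}+C\epsilon\sqrt{pD^2+p^2\epsilon^2}.
\]
Multiplying by $\ell$ and using $p\ell\le1$, we obtain $\ell D^2+\epsilon^2\le C\Delta\sqrt{\ell D^2+\epsilon^2}$. Thus $\ell D^2\le C\Delta^2$.

By Lemma~\ref{lem:change}(c), $\|\sum_id_i\|^2\le2\ell D^2+C\epsilon^2\le C\Delta^2$. Together with (\ref{eq:step2}), this proves (\ref{eq:proj}). Finally,
\[
\ell p^2\sum_i\|g_i\|^2\le2\ell\sum_i\|\gamma_i\|^2+2\ell D^2\le C(p\ell\zeta+\epsilon^2).
\]
The same bound holds for $\|p\sum_ig_i\|^2$ by Lemma~\ref{lem:change}(c), and then for $\var(U)$ by (\ref{eq:proj}). This proves (\ref{eq:first}). $\blacksquare$

\section*{Appendix C.}

Here constants may depend on the mixing rate, on $K'$ and on the bound for the kernels. From (\ref{eq:rate}),
\begin{equation}\label{eq:tails}
\sum_{r\ge j}b(r)\le Cj\,b(j),\qquad \sum_{r\ge j}\frac{b(r)}r\le Cb(j),\qquad \lambda_n=O(n^{1/(a+1)}).
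\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:sharp}.} \emph{(i)} Take $\ell=\lambda$. Since $\Psi(x)\le Cx$ and $nb(\lambda)\le\lambda$, we have $\epsilon^2\le Cnp^2\lambda b(\lambda)\le Cp^2\lambda^2$. Hence (\ref{eq:main}) holds. The $g_i$ are uniformly bounded, and so is $G$ because $m\sigma^2\ge\zeta$. The thresholds in Conditions~\ref{c1} and \ref{c2} tend to infinity, so both conditions hold and Theorem~\ref{thm:main} applies. $\square$

\medskip
\noindent\emph{(ii)} Like the classical examples of \citet{Davydov}, our process has rare long episodes. Let $V_t$, $t\in\mathbb Z$, be uniform on $(0,1)$, and let $\chi_t$ be symmetric signs, all independent. Define
\[
L(v)=\min\{r\ge1:\ b(r)\le vr\}.
\]
Then $L$ is nonincreasing, $L(1/n)=\lambda_n$ and $P(L(V_0)>r)\le b(r)/r$. In particular $\E L(V_0)<\infty$. Episode $t$ covers the times $t\le i<t+L(V_t)$. Put
\[
A_i=\min\{V_t:\ \text{episode $t$ covers } i\},\qquad Z_i=(A_i,\chi_i).
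\]
This process is strictly stationary. Replacing $(V_t)_{t\le0}$ by an independent copy produces a version of $(Z_i)_{i\ge j}$ that is independent of $(Z_i)_{i\le0}$. The two versions agree unless, in one of the copies, an episode $t\le0$ covers $j$. By (\ref{eq:tails}),
\[
\beta_n(j)\le2\sum_{r\ge j}b(r)/r\le Cb(j).
\]

We work along the given sequence, with $n$ large. Let $x=\min(1,p\lambda)\ge p$. Since $m\to\infty$, the hypothesis shows that $mx^2$ is bounded away from zero and that $mx\to\infty$. Choose a constant $B\ge1$ with $1/m+p^2\le B^2x^2$, and take the kernel
\[
h(Z_s)=\one\Big\{\min_{i\in s}A_i\le\frac1{10n}\Big\}+\frac1{200B}\prod_{i\in s}\chi_i .
\]
Its two terms are uncorrelated, so $\zeta\ge(200B)^{-2}$. Write $\ukm=U'+U''$ for the corresponding averages. Sign products over different sets are orthogonal, and $\binom nk\ge(n/k)^k\ge p^{-2}$. Therefore
\[
\E U''^2\le\frac{1/m+p^2}{(200B)^2}\le\Big(\frac x{200}\Big)^2 .
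\]

If $U'\ne0$, then some episode with $V_t\le1/(10n)$ meets $[n]$. The expected number of such episodes is at most
\[
\E\big[(n+L(V_0))\one\{V_0\le1/(10n)\}\big]=1/10+o(1).
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:bulk}
P\big(|\ukm|\le3x/200\big)\ge1-\tfrac1{10}-\tfrac19-o(1)\ge\tfrac34 .
\end{equation}

On the other hand, with probability tending to $1-e^{-1/20}>0.048$, some $t\in[1,n/2]$ has $V_t\le1/(10n)$. Since $\lambda\le n/2$, that episode covers at least $\lambda$ indices in $[n]$. A subsample meets them with probability at least $1-(1-p)^\lambda\ge x/2$. Given the data, $mU'$ is then binomial with mean at least $mx/2\to\infty$. So $P(U'\ge x/4)\ge0.048$ for large $n$. Since $P(|U''|>x/8)\le0.0016$,
\begin{equation}\label{eq:jump}
P(\ukm\ge x/8)\ge0.04 .
\end{equation}

Together, (\ref{eq:bulk}) and (\ref{eq:jump}) give $\sigma\ge cx$. They also show that the quantiles $y_u$ of $\ukm$ satisfy $y_{0.3},y_{0.7}\in[-3x/200,3x/200]$ and $y_{0.97}\ge x/8$. Hence
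\[
y_{0.97}-y_{0.7}\ge3\,(y_{0.7}-y_{0.3}).
\]
This inequality is unaffected by centering and positive scaling, and it would pass to a standard normal limit. For the standard normal law the left side is less than $1.4$ and the right side is greater than $3$. No such limit is therefore possible. $\blacksquare$

\end{document}
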